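# Epi-closedness and duality for sums of cone-convex vector functions with applications to sequence and function spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Grad, Wanka and Wilfer asked whether $(x,y)\mapsto F(x)+G(y)$ inherits $Q$-epi closedness from $F$ when $G$ is not continuous. We study this question for $Q$-convex and $Q$-epi closed functions $F$ and $G$ between Banach spaces. For a normal cone $Q$ in a reflexive space, we prove that all such sums are $Q$-epi closed if and only if no basic sequence generates a cone making a positive angle with both $Q$ and $-Q$. For the positive cone of an unconditional basis, this happens if and only if the basis is tight by support. Thus the answer is negative in $c_0$ and $\ell^p$, but positive in Gowers' counterexample to Banach's hyperplane problem. For the pointwise order of $C(K)$, with $K$ compact metric, it is positive if and only if $K$ has at most one accumulation point. In each of the negative cases we construct a convex optimization problem that fulfills the closedness type regularity condition and has a duality gap.

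**Key words:** cone-convex functions, epi-closedness, regularity conditions, Lagrange duality, normal cones, tightness by support

## 1 Introduction and preliminaries

In the duality theory for multi-composed optimization problems of Wanka and Wilfer [11] and Grad, Wanka and Wilfer [8], a chain of compositions is broken into constraints of the form $F(x)-y\in -Q$. The characterization of stable strong duality by a closedness type condition in [8, Theorem 2.1] needs these constraints to be given by $Q$-epi closed functions. This is ensured by [8, Lemma 1.2]: if $G$ is continuous, then $(x,y)\mapsto F(x)+G(y)$ is $Q$-epi closed exactly when $F$ is. Whether continuity can be given up is left open in [8, Remark 1.2].

The function $G$ must at least be $Q$-epi closed, and without convexity there are elementary counterexamples (Remark 1.1). We therefore ask in which ordered Banach spaces the lemma extends to all $Q$-convex and $Q$-epi closed $F$ and $G$. We give necessary and sufficient conditions for normal cones in reflexive spaces (Theorem 3.1), for positive cones of unconditional bases (Theorem 4.1) and for $C(K)$ with $K$ compact metric (Theorem 4.2). In particular, the extension holds in the space $c$ of convergent sequences and in Gowers' space from [6]. It fails in $c_0$ and for every normal cone in an infinite-dimensional Hilbert space. Whenever it fails in these three classes, the closedness type condition does not even exclude a duality gap (Theorem 2.1).

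Apart from [8, Lemma 1.2], the closest earlier result known to us is the classical fact that a sum of closed linear operators need not be closed (see [10]). It gives a counterexample for $Q=\{0\}$, and we borrow from it the idea of letting two unbounded functions cancel. It does not settle the matter for other cones, since a closed operator need not be $Q$-epi closed. Epi-closedness is compared with stronger semicontinuity notions in [2, 3] and studied in finite dimensions in [5]. We are not aware of an earlier characterization of the cones for which it is preserved by sums.

Throughout, $X$, $Y$ and $Z$ are real Banach spaces and $Q\subseteq Z$ is a closed convex cone with dual cone $Q^*$. We write $u\leqq v$ if $v-u\in Q$, and obtain $\overline Z$ by adding to $Z$ a greatest element $+\infty_Q$, absorbing for addition. The cone is *normal* if there is a $\nu\ge1$ such that $0\leqq u\leqq v$ implies $\|u\|\le\nu\|v\|$. In this case $Q\cap(-Q)=\{0\}$.

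A function $F:X\to\overline Z$ is *proper* if $\operatorname{dom}F=F^{-1}(Z)$ is non-empty. It is *$Q$-convex*, respectively *$Q$-epi closed*, if
$$\operatorname{epi}_QF=\{(x,z)\in X\times Z:F(x)\leqq z\}$$
is convex, respectively closed. By $\Gamma(X)$ we denote the set of functions with all three properties. We put $(F\oplus G)(x,y):=F(x)+G(y)$. For $z^*\in Q^*$, the function $(z^*F)$ equals $\langle z^*,F(\cdot)\rangle$ on $\operatorname{dom}F$ and $+\infty$ elsewhere. The indicator function of a set $S$ is $\delta_S$, the conjugate of $f$ is $f^*$, and $v(P)$ is the optimal value of a problem $(P)$.

We say that $(Z,Q)$ has the **sum property** if $F\oplus G$ is $Q$-epi closed for all Banach spaces $X$, $Y$ and all $F\in\Gamma(X)$, $G\in\Gamma(Y)$.

A sequence is *basic* if it is a Schauder basis of its closed linear span. We use the following standard facts (see [1, Chapters 1 and 3]).

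- (B1) Every infinite-dimensional Banach space contains a basic sequence. Every normalized weakly null sequence has a basic subsequence.
- (B2) For a normalized basic sequence $(a_k)$ there is a $\beta>0$ such that $\sup_k|s_k|\le\beta\|\sum_ks_ka_k\|$ whenever the series converges. In a reflexive space such a sequence is weakly null.
- (B3) An unconditional basis of a nonreflexive space has a block sequence equivalent to the unit vector basis of $c_0$ or $\ell^1$.

**Remark 1.1.** *If $F$ and $G$ are proper and $F\oplus G$ is $Q$-epi closed, then so are $F$ and $G$, because their epigraphs are translates of sections of $\operatorname{epi}_Q(F\oplus G)$. Without convexity the converse fails for $Q=\mathbb R^2_+$. Take $F(t)=(1/t,-1/t)$ and $G(t)=-F(t)$, both with domain $(0,+\infty)$. They are $Q$-epi closed, but $(F\oplus G)(t,t)=0$ for all $t>0$, while $(0,0)\notin\operatorname{dom}(F\oplus G)$.*

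We first show that convex counterexamples require both $X$ and $Y$ to be infinite-dimensional.

**Lemma 1.1.** *Let $\dim Y<\infty$, let $G\in\Gamma(Y)$ and let $F:X\to\overline Z$ be proper and $Q$-epi closed. Then $F\oplus G$ is $Q$-epi closed.*

**Proof.** Let $F(x_k)+G(y_k)\leqq z_k$ and $(x_k,y_k,z_k)\to(x,y,z)$. Choose a simplex $T\subseteq\operatorname{dom}G$ with the same affine hull as $\operatorname{dom}G$, and a point $\overline y$ in its relative interior. For a fixed $t\in(0,1)$ write
$$y^t:=(1-t)y+t\overline y=(1-t)y_k+t\eta_k .$$
Then $\eta_k\to\overline y$ within the affine hull of $T$. For large $k$ we thus have $\eta_k=(1-\varepsilon_k)\overline y+\varepsilon_k\tau_k$ with $\tau_k\in T$, $\varepsilon_k\in[0,1]$ and $\varepsilon_k\to0$. Each $G(\tau_k)$ is majorized by a convex combination of the values of $G$ at the vertices of $T$. Hence $G(\eta_k)\leqq b_k$ for some $b_k\to G(\overline y)$, and convexity gives
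$$F(x_k)\leqq z_k-G(y_k)\leqq z_k-\frac{G(y^t)-tb_k}{1-t}.$$
As $F$ is $Q$-epi closed, $x\in\operatorname{dom}F$ and $G(y^t)\leqq(1-t)(z-F(x))+tG(\overline y)$. Letting $t\downarrow0$ and using that $G$ is $Q$-epi closed, we get $G(y)\leqq z-F(x)$. $\square$

The next statement brings a counterexample into a symmetric form.

**Lemma 1.2.** *If $(Z,Q)$ lacks the sum property, then there are Banach spaces $X$, $Y$, functions $F\in\Gamma(X)$, $G\in\Gamma(Y)$ with $F(0)=G(0)=0$, and sequences $x_k\to x$, $y_k\to y$, $(w_k)\subseteq Z$ such that*
$$F(x_k)\leqq w_k,\quad G(y_k)\leqq-w_k\quad\forall k\in\mathbb N,\qquad F(x)+G(y)\notin-Q. \tag{1}$$

**Proof.** Take $F\in\Gamma(X)$ and $G_0\in\Gamma(Y_0)$ such that $F\oplus G_0$ is not $Q$-epi closed. After translating arguments and values we may assume $F(0)=G_0(0)=0$. Let $(x_k,\eta_k,z_k)\in\operatorname{epi}_Q(F\oplus G_0)$ converge to a point outside this set. Put $Y=Y_0\times Z$ and $G(\eta,z)=G_0(\eta)-z$. Then $G\in\Gamma(Y)$, since its epigraph is the preimage of $\operatorname{epi}_QG_0$ under a continuous linear map. Now (1) holds with $y_k=(\eta_k,z_k)$ and $w_k=F(x_k)$. $\square$

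If $(w_k)$ is unbounded, we can pass to a subsequence with $m_k:=\|w_k\|\ge2^k$, an inequality inherited by further subsequences. Put $a_k:=w_k/m_k$. Since $F(0)=G(0)=0$, convexity yields
$$F\Big(\sum_k\frac{s_k}{m_k}x_k\Big)\leqq\sum_ks_ka_k,\qquad G\Big(\sum_k\frac{s_k}{m_k}y_k\Big)\leqq-\sum_ks_ka_k \tag{2}$$
for all finitely supported $s\in\mathbb R_+^{\mathbb N}$ with $\sum_k2^{-k}s_k\le1$.

## 2 Lagrange duality gaps under a closedness type regularity condition

Let $F\in\Gamma(X)$, $G\in\Gamma(Y)$ and $h=F\oplus G$. Consider the problem
$$(P)\qquad\inf_{\zeta\in\mathcal A}f(\zeta),\qquad\mathcal A=\{(x,y)\in X\times Y:F(x)+G(y)\in-Q\},$$
where $f:X\times Y\to\overline{\mathbb R}$ is proper, convex and lower semicontinuous with $\operatorname{dom}f\cap\mathcal A\ne\emptyset$. Its Lagrange dual is
$$(D)\qquad\sup_{z^*\in Q^*}\ \inf_{\zeta\in X\times Y}\{f(\zeta)+(z^*h)(\zeta)\},$$
and the corresponding closedness type regularity condition reads
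$$(RC)\quad\Big|\quad M:=\bigcup_{z^*\in Q^*}\operatorname{epi}\big((f+(z^*h))^*\big)\ \text{ is weak}^*\text{ closed in }(X\times Y)^*\times\mathbb R.$$

When $h$ is $Q$-epi closed, $(RC)$ is equivalent to stable strong duality ([2, Theorem 3.5.9], cf. [8, Remark 2.2]). This means that the optimal values coincide and the dual one is attained for every continuous linear perturbation of $f$. The equivalence therefore holds for all $F$, $G$ and $f$ as above if $(Z,Q)$ has the sum property or, by Lemma 1.1, if $X$ or $Y$ is finite-dimensional.

In contrast, we say that $(Z,Q)$ has the **gap property** if for *all* infinite-dimensional Banach spaces $X$ and $Y$ there are $F$, $G$ and $f$ as above such that
$$F\oplus G\text{ is not }Q\text{-epi closed},\qquad(RC)\text{ holds},\qquad v(P)=1,\qquad v(D)=0.$$

All our examples with this property come from one construction. For a sequence $(a_k)_{k\ge1}$ in $Z$, let $W$ be the convex cone of those $s\in\mathbb R^{\mathbb N}_+$ for which $a(s):=\sum_ks_ka_k$ converges. We call $(a_k)$ *admissible* if, whenever $\sigma\in\{-1,1\}$, $s^j\in W$, $z_j\to z$ and $\sigma a(s^j)\leqq z_j$ for all $j$, the following hold:

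- (a) $\sup_{j,k}s^j_k<+\infty$;
- (b) if $s^j\to s$ coordinatewise, then $s\in W$ and $\sigma a(s)\leqq z$.

**Theorem 2.1.** *If $Z$ contains an admissible sequence, then $(Z,Q)$ has the gap property.*

**Proof.** Condition (a) excludes $Q=Z$, so we can fix $q\in Z\setminus(-Q)$. By (B1) and the Hahn-Banach theorem there are biorthogonal systems $(x_k,x_k^*)_{k\ge0}$ in $X$ and $(y_k,y_k^*)_{k\ge0}$ in $Y$ with $\|x_k\|=\|y_k\|=2^{-k}$. For $t=(t_k)_{k\ge0}$ with entries in $[0,1]$ put
$$s(t):=(2^kt_k)_{k\ge1},\qquad\theta(t):=\sum_{k\ge1}2^{-k}t_k .$$
Let $\Delta$ be the convex set of those $t$ for which $\sum_{k\ge0}t_k=1$ and $s(t)\in W$. Define
$$F\Big(\sum_{k\ge0}t_kx_k\Big):=a(s(t)),\qquad G\Big(\sum_{k\ge0}t_ky_k\Big):=-a(s(t))+\theta(t)q\qquad\forall t\in\Delta,$$
and let both functions be $+\infty_Q$ elsewhere. By biorthogonality they are well defined. They are affine on their non-empty convex domains, hence proper and $Q$-convex.

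To see that $G$ is $Q$-epi closed, let $t^j\in\Delta$, $\eta^j=\sum_kt^j_ky_k\to\eta$ and $G(\eta^j)\leqq z_j\to z$. Then $t^j_k\to t_k:=\langle y_k^*,\eta\rangle$ for every $k$. By dominated convergence, $\eta=\sum_kt_ky_k$ and $\theta(t^j)\to\theta(t)$. Thus
$$-a(s(t^j))\leqq z_j-\theta(t^j)q\to z-\theta(t)q .$$
By (a) there is a constant $C$ with $t^j_k\le C2^{-k}$ for all $j$ and $k$, whence $\sum_kt_k=1$. By (b) it follows that $t\in\Delta$ and $G(\eta)\leqq z$. The same argument, with $\sigma=1$ and without the term containing $q$, applies to $F$.

Endow $X\times Y$ with the maximum norm and put $\zeta_k=(x_k,y_k)$. Then $\zeta_k\to0$ and $h(\zeta_k)=2^{-k}q\to0$ for $k\ge1$, whereas $0\notin\operatorname{dom}h$. So $h$ is not $Q$-epi closed.

Consider now the closed subspace
$$S:=\{(x,y):\langle x_k^*,x\rangle=\langle y_k^*,y\rangle\ \ \forall k\ge0\}$$
and the function $f(x,y):=\langle x_0^*,x\rangle+\delta_S(x,y)$. The set $S\cap\operatorname{dom}h$ consists of the points $\sum_kt_k\zeta_k$ with $t\in\Delta$. At such a point $f$ equals $t_0$ and $h$ equals $\theta(t)q$. Since $q\notin-Q$, the only feasible one is $\zeta_0$, and $v(P)=1$.

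For $z^*\in Q^*$ and $\zeta^*\in(X\times Y)^*$ we obtain, with $\lambda=\langle z^*,q\rangle$,
$$(f+(z^*h))^*(\zeta^*)=\max\Big\{\langle\zeta^*,\zeta_0\rangle-1,\ \sup_{k\ge1}\big(\langle\zeta^*,\zeta_k\rangle-\lambda2^{-k}\big)\Big\}.$$
The terms of the inner supremum tend to $0$. It is therefore nonnegative, and it vanishes if $\lambda\ge\|\zeta^*\|$. Separating $-q$ from $Q$ shows that $\lambda$ takes arbitrarily large values as $z^*$ runs through $Q^*$. Consequently,
$$\min_{z^*\in Q^*}(f+(z^*h))^*(\zeta^*)=\max\{\langle\zeta^*,\zeta_0\rangle-1,0\}.$$
Hence $M$ is the epigraph of a weak$^*$ continuous function, and $(RC)$ holds. Taking $\zeta^*=0$ gives $v(D)=0$. $\square$

**Remark 2.1.** *In [8, Theorem 2.1] the relevant set is only asked to be closed regarding a subspace $\mathcal U$, that is, $M\cap\mathcal U=\operatorname{cl}M\cap\mathcal U$. The set $M$ above has this property for every $\mathcal U$, and the gap occurs for the unperturbed problem. So in a space with the gap property no condition of this form guarantees strong duality for $(P)$ and $(D)$.*

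## 3 Characterization of the sum property in reflexive spaces

Denote by $\operatorname{cone}\{a_k:k\ge n\}$ the set of finite nonnegative combinations of the indicated vectors. We call a normalized basic sequence $(a_k)$ *$Q$-transversal* if there is a $\gamma\in(0,1]$ such that
$$\operatorname{dist}(u,Q\cup(-Q))\ge\gamma\|u\|\qquad\forall u\in\operatorname{cone}\{a_k:k\ge1\}. \tag{3}$$

**Lemma 3.1.** *A $Q$-transversal sequence whose closed linear span is reflexive is admissible.*

**Proof.** By continuity, (3) holds for all $u=a(s)$ with $s\in W$. If $\sigma a(s^j)\leqq z_j\to z$, then
$$\gamma\|a(s^j)\|\le\operatorname{dist}(\sigma a(s^j),-Q)\le\|z_j\|.$$
So $(a(s^j))$ is bounded, and (a) follows from (B2). A subsequence converges weakly to an element $u$ of the closed span, and $\sigma u\leqq z$ because $Q$ is weakly closed. If $s^j\to s$ coordinatewise, then the basis coefficients of $u$ are the numbers $s_k$. Hence $s\in W$ and $u=a(s)$, which proves (b). $\square$

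For normal cones in reflexive spaces, these sequences are the only obstruction.

**Theorem 3.1.** *Let $Z$ be reflexive and $Q$ normal. Then $(Z,Q)$ has the sum property if and only if $Z$ contains no $Q$-transversal sequence. Otherwise it has the gap property.*

**Proof.** "$\Rightarrow$": If there is a $Q$-transversal sequence, Lemma 3.1 and Theorem 2.1 give the gap property, which excludes the sum property.

"$\Leftarrow$": Assume that the sum property fails and take the data from Lemma 1.2. The epigraphs of $F$ and $G$ are convex and closed, hence weakly closed. If $(w_k)$ were bounded, a weak subsequential limit $w$ would satisfy $F(x)\leqq w$ and $G(y)\leqq-w$, contradicting (1). So we may assume that (2) holds and that $(a_k)$ converges weakly to some $\overline a$.

From $F(x_k/m_k)\leqq a_k$, $G(y_k/m_k)\leqq-a_k$ and $m_k\to+\infty$ we get
$$0=F(0)\leqq\overline a,\qquad0=G(0)\leqq-\overline a.$$
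Thus $\overline a=0$, and by (B1) we may assume that $(a_k)$ is basic. We claim that there are $n\in\mathbb N$ and $\gamma>0$ such that
$$\operatorname{dist}(u,-Q)\ge\gamma\|u\|\qquad\forall u\in\operatorname{cone}\{a_k:k\ge n\}. \tag{4}$$

Suppose not. Then we can choose successive finite sets $I_1<I_2<\dots$ and vectors $u_j=\sum_{k\in I_j}s_ka_k$ with $s_k\ge0$ such that
$$\|u_j\|=j,\qquad\operatorname{dist}(u_j,-Q)<2^{-j},\qquad\beta j\sum_{k\ge\min I_j}2^{-k}\le2^{-j}.$$
Here $\beta$ is the constant from (B2), so $\sum_{k\in I_j}2^{-k}s_k\le2^{-j}$. Choose $v_j\in Z$ with $u_j\leqq v_j$ and $\|v_j\|<2^{-j}$. The series
$$v:=\sum_{j}v_j,\qquad\xi:=\sum_{j}\sum_{k\in I_j}\frac{s_k}{m_k}x_k$$
converge absolutely. For $i\le J$, relation (2) yields
$$F\Big(\sum_{j\le J}\sum_{k\in I_j}\frac{s_k}{m_k}x_k\Big)\leqq\sum_{j\le J}u_j\leqq u_i-v_i+\sum_{j\le J}v_j .$$
Letting $J\to\infty$, we obtain $\xi\in\operatorname{dom}F$ and $F(\xi)\leqq u_i-v_i+v$. Therefore
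$$0\leqq v_i-u_i\leqq v-F(\xi)\qquad\forall i\in\mathbb N.$$
By normality, $i-1\le\|v_i-u_i\|\le\nu\|v-F(\xi)\|$ for all $i$, which is impossible. This proves (4).

The same argument, applied to $G$ and $(-a_k)$, gives (4) with $Q$ in place of $-Q$ and possibly other constants. Hence a tail of $(a_k)$ is $Q$-transversal. $\square$

In many classical spaces every normal cone admits a transversal sequence. We verify this with a blocking argument in the spirit of James [9].

**Corollary 3.1.** *If $Q$ is normal and the Banach space $Z$ contains an isomorphic copy of $\ell^p$ for some $1<p<\infty$, then $(Z,Q)$ has the gap property. In particular, a Hilbert space ordered by a normal cone has the sum property if and only if it is finite-dimensional.*

**Proof.** Identify the subspace with $\ell^p$, whose norm $\|\cdot\|_p$ is equivalent there to $\|\cdot\|$. The function $d:=\operatorname{dist}(\cdot,Q)$ is sublinear. If $u-r_1\in Q$ and $v-u-r_2\in Q$, then $0\leqq u-r_1\leqq v-r_1-r_2$. Normality therefore gives a $\kappa>0$ with
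$$\|u\|_p\le\kappa\big(\|v\|_p+d(u)+d(v-u)\big)\qquad\forall u,v\in\ell^p. \tag{5}$$

By Lemma 3.1 and Theorem 2.1, it suffices to find a $Q$-transversal block sequence of the unit vector basis. Suppose there is none. Then for every block sequence $(b_k)$ and every $j\in\mathbb N$ there is a nonzero vector
$$w_j\in\pm\operatorname{cone}\{b_k:k\ge j\}\quad\text{with}\quad d(w_j)\le\|w_j\|_p/j. \tag{6}$$
Let $\Lambda$ be the set of all $\lambda>0$ for which there are finitely supported $u_k,v_k\in\ell^p$, the minima of whose supports tend to infinity, with
$$\|u_k\|_p=\lambda,\qquad\|v_k\|_p=1,\qquad d(u_k)+d(v_k-u_k)\to0 .$$
Taking $u_k=v_k=w_k/\|w_k\|_p$ shows that $1\in\Lambda$, and (5) shows that $\Lambda\subseteq(0,\kappa]$.

Let $\lambda\in\Lambda$. After passing to a subsequence, the sets $\operatorname{supp}u_k\cup\operatorname{supp}v_k$ are successive and $d(u_k)+d(v_k-u_k)\le2^{-k}$. Apply (6) to $b_k=u_{2k}-u_{2k+1}$. After scaling, $w_j$ is a finite sum
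$$w_j=\sum_{k\ge j}t_k(u_{k'}-u_{k''}),\qquad t_k\ge0,\quad\sum_kt_k^p=1,\quad\{k',k''\}=\{2k,2k+1\}.$$
Put $\widetilde w_j=\sum_kt_kv_{k'}$. Then $\|w_j\|_p=2^{1/p}\lambda$, $\|\widetilde w_j\|_p=1$, $d(w_j)\to0$ and
$$d(\widetilde w_j-w_j)\le\sum_{k\ge j}\big(d(v_{k'}-u_{k'})+d(u_{k''})\big)\le2\sum_{k\ge j}4^{-k}\to0 .$$
Hence $2^{1/p}\lambda\in\Lambda$ whenever $\lambda\in\Lambda$, which contradicts the boundedness of $\Lambda$.

Finally, a finite-dimensional space contains no basic sequence, so for it Theorem 3.1 gives the sum property. $\square$

## 4 Applications

Corollary 3.1 might suggest that the sum property forces $Z$ to be finite-dimensional. We now classify two families of Banach lattices, and find infinite-dimensional spaces with the sum property in both.

### 4.1 Spaces with an unconditional basis

Let $Z$ have an unconditional basis $(e_n)_{n\ge1}$, and let $Q$ be the cone of vectors with nonnegative coordinates. After an equivalent renorming, $|u|\leqq|v|$ implies $\|u\|\le\|v\|$, the lattice operations being coordinatewise. Then $Q$ is normal and
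$$\operatorname{dist}(z,-Q)=\|z^+\|,\qquad\operatorname{dist}(z,Q)=\|z^-\|\qquad\forall z\in Z. \tag{7}$$

A *block subspace* is the closed span of an infinite block sequence. The basis is *tight by support* if no two disjointly supported block subspaces are isomorphic. This property is one side of Gowers' second dichotomy [7], and its name is due to Ferenczi and Rosendal (see [4, Section 1.2]).

**Theorem 4.1.** *For the positive cone $Q$ of an unconditional basis, $(Z,Q)$ has the sum property if and only if the basis is tight by support. Otherwise it has the gap property.*

**Proof.** "$\Leftarrow$": Let the basis be tight by support. Then $Z$ is reflexive, since otherwise the even and the odd terms of the block sequence from (B3) would span isomorphic, disjointly supported block subspaces. By Theorem 3.1 it remains to exclude a $Q$-transversal sequence $(a_k)$.

Such a sequence is weakly null by (B2). After passing to a subsequence, there is thus a block sequence $(b_k)$ with $\sum_k\|a_k-b_k\|\le\gamma/(2\beta)$. For a finitely supported $s\in\mathbb R_+^{\mathbb N}$ put $b=\sum_ks_kb_k$. Then $\|a(s)-b\|\le\frac\gamma2\|a(s)\|$ and $b^\pm=\sum_ks_kb_k^\pm$. For both signs, (3) and (7) give
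$$\frac\gamma2\|a(s)\|\le\Big\|\sum_ks_kb_k^\pm\Big\|\le2\|a(s)\|.$$
In particular $b_k^\pm\ne0$. The middle term does not change when the signs of the $s_k$ are altered. Hence $(b_k^+)$ and $(b_k^-)$ are equivalent block sequences with disjoint supports, a contradiction.

"$\Rightarrow$": Let $T:E_1\to E_2$ be an isomorphism between block subspaces supported in disjoint sets $N_1,N_2\subseteq\mathbb N$. We prove the gap property.

Put $\varepsilon=1/(2\|T^{-1}\|)$. We choose inductively a normalized block sequence $(u_k)$ in $E_1$ and a block sequence $(v_k)$ supported in $N_2$ with $\|Tu_k-v_k\|\le\varepsilon2^{-k}$. Let $n$ exceed all supports used so far. The finitely supported vectors of $E_1$ with support beyond $n$ form an infinite-dimensional space. It contains a unit vector $u_k$ for which the first $n$ coordinates of $Tu_k$ vanish, and we let $v_k$ be a sufficiently long truncation of $Tu_k$. For finitely supported real $s$ we have
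$$\Big\|\sum_ks_k(Tu_k-v_k)\Big\|\le\varepsilon\max_k|s_k|\le\varepsilon\Big\|\sum_ks_ku_k\Big\|,$$
so $(u_k)$ and $(v_k)$ are equivalent. Replacing these vectors by their moduli, we may assume $u_k,v_k\in Q$.

We show that $a_k:=u_k-v_k$ is admissible. By equivalence, $s\in\mathbb R_+^{\mathbb N}$ belongs to $W$ as soon as one of the series $\sum_ks_ku_k$ and $\sum_ks_kv_k$ converges. Let $a(s^j)\leqq z_j\to z$. Then
$$0\leqq\sum_ks^j_ku_k\leqq z_j^+,$$
which gives (a). Suppose also that $s^j\to s$ coordinatewise. Then $0\leqq s_ku_k\leqq z^+$ for all $k$. As the supports of the $u_k$ are successive, the tails of $\sum_ks_ku_k$ are dominated by those of $z^+$, so $s\in W$. Each coordinate of $a(s^j)$ depends on at most one $s^j_k$. Passing to the limit in each coordinate gives $a(s)\leqq z$, which is (b).

The case $\sigma=-1$ is the same with $v_k$ in place of $u_k$, since $\inf_k\|v_k\|>0$. Theorem 2.1 completes the proof. $\square$

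Gowers' space $G_u$ from [6] has an unconditional basis that is tight by support (see [4, Sections 1.2 and 2.1]). The interleaved basis of $G_u\times G_u$ is obviously not tight by support, and neither are the unit vector bases of $c_0$ and $\ell^p$.

**Corollary 4.1.** *With the coordinatewise order, the infinite-dimensional reflexive space $G_u$ has the sum property, while $G_u\times G_u$, $c_0$ and $\ell^p$, $1\le p<\infty$, have the gap property.*

### 4.2 Spaces of continuous functions

**Theorem 4.2.** *Let $(K,\varrho)$ be a non-empty compact metric space, $Z=C(K)$ and $Q$ the cone of nonnegative functions. Then $(Z,Q)$ has the sum property if and only if $K$ has at most one accumulation point. Otherwise it has the gap property.*

**Proof.** "$\Rightarrow$": Let $\tau_1\ne\tau_2$ be accumulation points, and scale the metric so that $\varrho(\tau_1,\tau_2)=1$. Put
$$a_k(\tau):=(1-k\varrho(\tau,\tau_1))^+-(1-k\varrho(\tau,\tau_2))^+ .$$
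Then $\|a_k\|=a_k(\tau_1)=-a_k(\tau_2)=1$, so $W=\ell^1_+$. Let $\sigma a(s^j)\leqq z_j\to z$. Evaluating at $\tau_1$ or $\tau_2$ gives $\sum_ks^j_k\le\|z_j\|$. Thus (a) holds, and a coordinatewise limit $s$ of $(s^j)$ belongs to $W$.

At a point $\tau\notin\{\tau_1,\tau_2\}$ only finitely many $a_k$ are nonzero, whence $\sigma a(s)(\tau)\le z(\tau)$. These points are dense in $K$, so (b) holds. Theorem 2.1 gives the gap property.

"$\Leftarrow$": For finite $K$ apply Theorem 3.1. Otherwise $K$ is homeomorphic to $\mathbb N\cup\{\infty\}$ and $Z=c$. We use the following observation. If $H$ is $Q$-epi closed, $\xi_k\to\xi$ and all $H(\xi_k)$ are majorized by one constant function $R$, then
$$\xi\in\operatorname{dom}H\quad\text{and}\quad H(\xi)(n)\le\limsup_kH(\xi_k)(n)\quad\forall n\in\mathbb N. \tag{8}$$
Indeed, let $r$ exceed the right-hand side. Eventually $H(\xi_k)$ is majorized by the element of $c$ that equals $r$ at $n$ and $R$ elsewhere, and then so is $H(\xi)$.

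Assume that the sum property fails and take the data from Lemma 1.2. If $(w_k)$ is bounded, we may suppose that it converges pointwise. Then (8) gives $(F(x)+G(y))(n)\le0$ for all $n\in\mathbb N$, contradicting (1). So we may assume that (2) holds and that $(a_k)$ converges pointwise on $\mathbb N\cup\{\infty\}$. Applying (8) to $F(x_k/m_k)\leqq a_k$ and $G(y_k/m_k)\leqq-a_k$ shows that $a_k(n)\to0$ for every $n\in\mathbb N$.

Let $\alpha=\lim_ka_k(\infty)$. Interchanging $F$ and $G$ replaces $a_k$ by $-a_k$. Doing so if necessary and passing to a subsequence, we can arrange that
$$\alpha\le0\quad\text{and}\quad\inf_{n\in\mathbb N}a_k(n)<-\delta\quad\forall k\in\mathbb N$$
for some $\delta\in(0,1)$. For $\alpha\ne0$ take $\delta=|\alpha|/2$. For $\alpha=0$ take $\delta=1/2$ and use $\|a_k\|=1$.

After passing to a further subsequence, there are successive finite intervals $I_k\subseteq\mathbb N$ and points $n_k\in I_k$ such that
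$$a_k(n_k)<-\delta,\qquad a_k(n)\le2^{-k}\quad\forall n\in\mathbb N\setminus I_k. \tag{9}$$
To see this, let $N=\max I_{k-1}$, with $N=0$ for $k=1$. Choose as the new $a_k$ a later term with $|a_k(n)|<\delta2^{-k}$ for $n\le N$ and $a_k(\infty)<2^{-k}$. Any $n_k$ with $a_k(n_k)<-\delta$ then exceeds $N$, and $I_k=\{N+1,\dots,N'\}$ works for large $N'$.

Let $B$ be the set of bounded $s\in\mathbb R_+^{\mathbb N}$ with $\sum_k2^{-k}s_k\le1$, and put $\xi(s)=\sum_k(s_k/m_k)x_k$ for $s\in B$. By (9), the partial sum $\sum_{k\le J}s_ka_k$ is at most $1+\|s\|_\infty$ everywhere. For $i\le J$ its value at $n_i$ is at most $1-\delta s_i$. Hence (2) and (8) give $\xi(s)\in\operatorname{dom}F$ and $F(\xi(s))(n_i)\le1-\delta s_i$ for all $i$. As $F(\xi(s))$ is a convergent sequence,
$$F(\xi(s))(\infty)\le1-\delta\limsup_ks_k\qquad\forall s\in B. \tag{10}$$

This is incompatible with convexity. Let $\overline s=(\frac12,\frac12,\dots)\in B$ and $r\in\mathbb N$. For $i=1,\dots,r$ define
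$$s^i_k:=\begin{cases}1/2,&\text{if }k\le r,\\ r/2,&\text{if }k>r\text{ and }k\equiv i\pmod r,\\0,&\text{otherwise.}\end{cases}$$
Then $\sum_k2^{-k}s^i_k\le\frac12+\frac r22^{-r}\le1$, so $s^i\in B$. Moreover $\overline s=\frac1r\sum_is^i$. By convexity and (10),
$$F(\xi(\overline s))(\infty)\le\frac1r\sum_{i=1}^rF(\xi(s^i))(\infty)\le1-\frac{\delta r}2 .$$
The left-hand side is a real number independent of $r$, a contradiction. $\square$

As a consequence, normality cannot be omitted from Corollary 3.1.

**Corollary 4.2.** *In the Hilbert space $Z=\mathbb R\times\ell^2$, the cone $Q=\{(r,u):r+u_n\ge0\ \forall n\in\mathbb N\}$ is closed and pointed with non-empty interior, and $(Z,Q)$ has the sum property.*

**Proof.** The operator $T:Z\to c$, $T(r,u)=(r+u_n)_n$, is continuous and injective with dense range, and $Q=T^{-1}(c_+)$. So $Q$ is closed and pointed, and $(1,0)$ is an interior point.

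Let $F\in\Gamma(X)$ and extend $TF$ by $+\infty_{c_+}$ outside $\operatorname{dom}F$. This function is proper and $c_+$-convex. To see that it is $c_+$-epi closed, let $x_k\to x$ and $TF(x_k)\le v_k\to v$. For $\varepsilon>0$ choose $z\in Z$ with $v+\varepsilon\le Tz\le v+3\varepsilon$ pointwise. Eventually $F(x_k)\leqq z$, hence $F(x)\leqq z$ and $TF(x)\le v+3\varepsilon$. Thus $TF(x)\le v$.

The same applies to $G\in\Gamma(Y)$. By Theorem 4.2 the epigraph of $TF\oplus TG$ is closed, and $\operatorname{epi}_Q(F\oplus G)$ is its preimage under $(x,y,z)\mapsto(x,y,Tz)$. $\square$

**Remark 4.1.** *Reflexivity cannot be omitted from Theorem 3.1 either. The space $c$ has the sum property, although the differences $e_{2k}-e_{2k+1}$ of unit vectors form a $c_+$-transversal sequence. We do not have a characterization covering all closed convex cones in all Banach spaces.*

## References

[1] F. Albiac, N. J. Kalton: *Topics in Banach Space Theory.* Graduate Texts in Mathematics 233, Springer, New York, 2006.

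[2] R. I. Boţ, S.-M. Grad, G. Wanka: *Duality in Vector Optimization.* Springer-Verlag, Berlin Heidelberg, 2009.

[3] R. I. Boţ, S.-M. Grad, G. Wanka: *Generalized Moreau-Rockafellar Results for Composed Convex Functions.* Optimization 58(7), 917–933, 2009.

[4] V. Ferenczi, C. Rosendal: *Banach Spaces without Minimal Subspaces – Examples.* Annales de l'Institut Fourier 62(2), 439–475, 2012; arXiv:1104.4724.

[5] A. Gissler, T. Hoheisel: *A Note on the K-Epigraph.* arXiv:2107.00117, 2021.

[6] W. T. Gowers: *A Solution to Banach's Hyperplane Problem.* Bulletin of the London Mathematical Society 26(6), 523–530, 1994.

[7] W. T. Gowers: *An Infinite Ramsey Theorem and Some Banach-Space Dichotomies.* Annals of Mathematics 156(3), 797–833, 2002.

[8] S.-M. Grad, G. Wanka, O. Wilfer: *Duality and ε-Optimality Conditions for Multi-Composed Optimization Problems with Applications to Fractional and Entropy Optimization.* Preprint 2016-4, Fakultät für Mathematik, Chemnitz University of Technology, 2016.

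[9] R. C. James: *Uniformly Non-Square Banach Spaces.* Annals of Mathematics 80(3), 542–550, 1964.

[10] T. Kato: *Perturbation Theory for Linear Operators.* Springer-Verlag, Berlin, 1966.

[11] G. Wanka, O. Wilfer: *A Lagrange Duality Approach for Multi-Composed Optimization Problems.* TOP 25(2), 288–313, 2017.
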